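# Supervised Reward Inference from Ambiguous Behavior: Optimal Rates That No Loss Function Attains

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised Reward Inference (SRI) learns to predict rewards from behavior, using $K$ training tasks with $M$ labeled states each. It is known to be Bayes-optimal as $K\to\infty$. However, behavior rarely determines the reward, and what it leaves undetermined is shared by all labels of a task. We find the minimax rates of both uniform reward error and Bayes regret under this dependence, over model families of a given size. The bounds match up to absolute constants for every MDP, labeling distribution, level of ambiguity, $K$ and $M$. They are attained by a tournament version of SRI that needs neither the dynamics nor the labeling distribution. In contrast, squared-error SRI obeys a lower bound that no number of labels improves. Changing the loss does not repair this: on $n$ states, empirical risk minimization with *any* loss can require $n/\log K$ times as many tasks as the tournament, up to a constant.

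## 1 Introduction

An agent acting for a person must work out what that person wants, often from a gesture or a flawed demonstration. Supervised Reward Inference (SRI; Schwarzer et al., 2025) treats this as regression from behavior and state to reward. Its main theorem concerns a compact, equicontinuous, well-specified model family trained with mean squared error (MSE). As the number of tasks $K$ grows, the learned reward converges uniformly to the posterior mean, and its optimal policies become Bayes-optimal.

That theorem gives no rate, and its proof makes no use of the number $M$ of labels per task. Yet a new task requires new human behavior, while further labels of a known reward are cheap. It is hard to say what those labels buy, for two reasons: 1) all labels of a task come from one reward function, so their deviations from the posterior mean can be arbitrarily correlated; and 2) an optimizing policy can concentrate on states that the labeling distribution almost never produces.

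In this paper, we **determine the minimax rate of SRI, for both rewards and policies, in every MDP** (Section 5). For example, take $2^D$ models that are $\alpha$-Hölder on $[0,1]^d$, with uniformly sampled states and posterior standard deviation at most $v$. For $K\ge D$, the optimal uniform reward error has order

$$
\frac DK+v\sqrt{\frac DK}+\Big(\frac{D}{KM}\Big)^{\alpha/d}+\Big(\frac{v^2D}{KM}\Big)^{\alpha/(2\alpha+d)} .
$$

Thus labels can pay the entire cost of the state dimension. The rate is attained by comparing models in pairs, with each task weighted toward the states where the pair disagrees most (Section 4).

We also show that **no loss function attains the optimal rates in general**. In the example, MSE has worst-case error at least of order $(v^2D/K)^{\alpha/(2\alpha+d)}$ for every $M$. On finite state spaces, a lower bound independent of $M$ holds for every loss, including losses that couple all labels of a task.

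## 2 Related Work

To our knowledge, neither these rates nor the lower bound for arbitrary losses has appeared in the literature. Table 1 compares the closest guarantees.

**Reward inference.** Ramachandran and Amir (2007) showed that planning for the posterior mean reward is Bayes-optimal. Schwarzer et al. (2025) combined this with the consistency of least squares. Corollary A.5 recovers their conclusions.

**Reward error and regret.** Fluri et al. (2025) characterize, in finite MDPs, when small average reward error guarantees small regret. We instead change the estimator so that it controls a stronger measure of error.

**Grouped data.** The closest finite-sample work is that of Lee et al. (2026), on pointwise and pairwise squared losses in bandits with several labels per context. They assume conditionally independent label noise, which ambiguous behavior generally violates. Their squared-error bounds for finite classes contain a term of order $D/K$ for every $M$, which is multiplied by a coverage coefficient when converted to regret. Cai and Yuan (2011) found the trade-off between curves and observations per curve for estimating a smooth mean in $L^2$. Young and Bühlmann (2025) and Wang et al. (2026) study forests and neural networks for clustered data under covariate shift.

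**Estimation by testing.** Building estimators from pairwise tests is classical (Birgé, 2006; Baraud et al., 2017). We borrow the min–max of truncated loss differences from Audibert and Catoni (2011). Dual functionals were used for mean estimation in general norms by Lugosi and Mendelson (2019), and expressing rates through a modulus follows Donoho and Liu (1991). Here the dual functional is chosen separately for each task and each pair of models.

**Limits of risk minimization.** Empirical risk minimization is known to be suboptimal in aggregation problems (e.g., Lecué, 2007). Our lower bound is for well-specified problems and allows the learner any loss. Its martingale is inspired by the link between martingales and uniform convexity (Pisier, 1975).

*Table 1: Guarantees for reward learning with several labels per task. The actions of Lee et al. play the role of our states.*

| Guarantee | Schwarzer et al. | Lee et al. | **This paper** |
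|---|:-:|:-:|:-:|
| Finite-sample in $K$ and $M$ | ✗ | ✓ | ✓ |
| Correlated label noise within a task | ✓ | ✗ | ✓ |
| Continuous states | ✓ | ✗ | ✓ |
| Reward error uniform over states | ✓ | ✗ | ✓ |
| Matching lower bound in every MDP | ✗ | ✗ | ✓ |

## 3 Background

Fix a reward-free MDP with state space $\mathcal S$ and discount $\gamma<1$. A policy $\pi$ has occupancy measure $\mu^\pi=(1-\gamma)\sum_{j\ge0}\gamma^j\Pr(S_j\in\cdot\,;\pi)$. Its normalized return under a reward $r$ is $J_r(\pi)=\int r\,d\mu^\pi$. For a finite horizon, normalize the finite sum instead. The *span* of a function $h$ is

$$\operatorname{sp}(h)=\sup_\pi J_h(\pi)-\inf_\pi J_h(\pi)\le 2\|h\|_\infty .$$

**Reward inference.** A task consists of behavior $T$, in an arbitrary measurable space $\mathcal X$, and a random reward function $R$ drawn given $T$. The posterior mean is $\bar R(s,t)=\mathbb E[R(s)\mid T=t]$. For each training task $k\le K$, the learner sees $T_k$, states $S_{k1},\dots,S_{kM}$ and labels $Y_{km}=R_k(S_{km})$. MSE SRI minimizes $\sum_{k,m}(f(S_{km},T_k)-Y_{km})^2$ over a model family $\mathcal F$.

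By Fubini's theorem, $\mathbb E[J_R(\pi)\mid T=t]=J_{\bar R(\cdot,t)}(\pi)$. We therefore measure a learned reward $\hat f$ and learned policies $\hat\pi_t$ by

$$
\mathbb E_T\big\|\hat f(\cdot,T)-\bar R(\cdot,T)\big\|_\infty
\qquad\text{and}\qquad
\mathbb E_T\Big[\sup_\pi J_{\bar R(\cdot,T)}(\pi)-J_{\bar R(\cdot,T)}(\hat\pi_T)\Big].
$$

These are the *uniform reward error* and the *Bayes regret*. We write both as $\operatorname{Err}_\rho$, with $\rho=\|\cdot\|_\infty$ for the first and $\rho=\operatorname{sp}$ for the second. An SRI algorithm takes $\hat\pi_t$ to be optimal for $\hat f(\cdot,t)$. Throughout, we take minimizers and optimal policies to exist and the quantities we integrate to be measurable.

## 4 Tournament SRI

Suppose two models differ greatly at one labeled state and slightly at the rest. MSE averages over all of these states. When the labels are correlated, noise from the many small differences does not cancel, and it can overwhelm the informative one. We reweight the labels to prevent this.

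For $z\in\mathbb R^M$, let $|z|_p=(\frac1M\sum_m|z_m|^p)^{1/p}$. Let $f_k=(f(S_{km},T_k))_{m\le M}$, and let $\operatorname{clip}_\tau$ be projection onto $[-\tau,\tau]$.

**Definition 4.1 (Tournament SRI).** Given **a)** a family $\mathcal F$, **b)** an ambiguity bound $v>0$ and **c)** an exponent $p\in[2,\infty)$, set

$$
W_k(f,g)=\frac1M\sum_{m=1}^M\left(\frac{|f_{km}-g_{km}|}{|f_k-g_k|_p}\right)^{p-2}\Big[(f_{km}-Y_{km})^2-(g_{km}-Y_{km})^2\Big],
$$

with $W_k=0$ if $f_k=g_k$. *Tournament SRI* returns

$$
\hat f\in\arg\min_{f\in\mathcal F}\ \sup_{g\in\mathcal F}\Delta(f,g),\qquad \Delta(f,g)=\frac1K\sum_{k=1}^K\operatorname{clip}_1\!\Big(\frac{W_k(f,g)}{16v^2}\Big).
$$

For rewards and models in $[0,1]$, the choice $p=2$, $v=1/2$ is exactly MSE SRI. We will use $p=\max\{2,\log_2M\}$.

## 5 Theoretical Results

How fast can a learner approach Bayes optimality, and can loss minimization keep up? The answer depends on how much one task reveals about a reward difference $h$. For independent states $S_m\sim P_S$, define

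$$
I(h)=\mathbb E\min\Big\{1,\ \max_{m\le M}\frac{h(S_m)^2}{v^2}\Big\},
\qquad
\Omega_\rho(x)=\sup_{h\in\mathcal H}\ \rho(h)\min\Big\{1,\frac{x}{I(h)}\Big\},
$$

where $x/0=\infty$ and $\mathcal H$ is the set in Assumption 3 below. Let $\mathcal N(\eta)$ be the least size of an $\eta$-net of $\mathcal F$, contained in $\mathcal F$, for the supremum norm.

**Main Theorem (Optimal Rates for SRI).** *Consider any MDP and any state distribution $P_S$.*

*Assumptions:* **1)** *$\mathcal S$ is a separable metric space.* **2)** *$R$ is jointly measurable with values in $[0,1]$, and $\operatorname{Var}(R(s)\mid T=t)\le v^2$ for all $s,t$, where $0<v\le1/2$.* **3)** *$\mathcal H$ is a convex, symmetric set of measurable functions $\mathcal S\to[-1,1]$ containing the constant $1$, and $2f(\cdot,t)-1\in\mathcal H$ for all $t$ and all $f\in\mathcal F\cup\{\bar R\}$.* **4)** *Tasks are i.i.d., and labeled states are i.i.d. from $P_S$, independently of the tasks.*

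**Claim:** *There are absolute constants $c,C>0$ such that the following hold for both choices of $\rho$ and all positive integers $K,M,D$.*

**(a) Upper bound.** *Let $p=\max\{2,\log_2M\}$. For any $g\in\mathcal F$, $\eta\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ Tournament SRI satisfies*

$$
\operatorname{Err}_\rho\le C\,\Omega_\rho\Big(\mathbb E_T I\big(g(\cdot,T)-\bar R(\cdot,T)\big)+\frac{\log(\mathcal N(\eta)/\delta)}K+\frac{p\eta}{v^2}\Big).
$$

*If $\bar R\in\mathcal F$ and $|\mathcal F|\le2^D$, then $\mathbb E\operatorname{Err}_\rho\le C\,\Omega_\rho(D/K)$.*

**(b) All learners.** *There is a family of at most $2^D$ models such that every learner, on some problem with $\bar R\in\mathcal F$, has $\mathbb E\operatorname{Err}_\rho\ge c\,\Omega_\rho(D/K)$. The learner may know the MDP, $P_S$ and the law of $T$.*

**(c) Squared error.** *If $K\ge D$, there is a problem with $\bar R\in\mathcal F$ and $|\mathcal F|\le 2^D$ on which, for every $M$, MSE SRI has*

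$$\mathbb E\operatorname{Err}_\rho\ge c\,\sup\big\{\rho(h):h\in\mathcal H,\ \|h\|_{L^2(P_S)}\le v\sqrt{D/K}\big\}.$$

**(d) All losses.** *Let $|\mathcal S|=n+2\ge3$, let $\mathcal H=[-1,1]^{\mathcal S}$, and let $K\ge1600$ and $D\ge52\log_2K$. Let $\ell$ be any real function of a task's $M$ states, $M$ predictions and $M$ labels. There are dynamics on $\mathcal S$ and a problem with $\bar R\in\mathcal F$ and $|\mathcal F|\le2^D$ on which minimizing the sum of $\ell$ over tasks, with ties broken uniformly, gives*

$$\mathbb E\operatorname{Err}_\rho\ge c\,v\min\Big\{1,\sqrt{\frac{nD}{K\log K}}\Big\}.$$

*The problems in (b)–(d) satisfy Assumptions 1–4 and have finitely many behaviors. Their rewards are continuous whenever $\mathcal H$ consists of continuous functions.*

The value $v=1/2$ is always valid, and $\mathcal H$ may contain all measurable functions bounded by $1$. Equicontinuity, as assumed by Schwarzer et al., corresponds to giving $\mathcal H$ a common modulus of continuity. Compactness and full support are not required, and part (a) allows misspecification.

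*Proof sketch.* The full proof is in Appendix A. It has three steps.

Step 1: **Reward convergence.** In a match against $\bar R$, a model's expected deficit and its variance are both controlled by $I$, however the labels are correlated. Bernstein's inequality then bounds $I$ for the winner, and $\Omega_\rho$ converts this to error.

Step 2: **Optimality.** Split $h$ into a uniformly small part and a rare part. One random coefficient shared across states hides the first, and a rapidly varying random field hides the second. A task then carries only $O(I(h))$ information about the sign of $h$.

Step 3: **Failure of losses.** A martingale can reveal a reward vector through a long sequence of small moves, one state at a time. Any loss telescopes along this path, so it charges little for a typical move. A model that fits a few tasks by luck can then afford a small error on many others. ∎

## 6 Examples

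Let $x=D/K\le1$. The following evaluations of $\Omega_{\|\cdot\|_\infty}$ hold up to absolute constants, and they bound $\Omega_{\operatorname{sp}}$ in every MDP. They are also sharp for regret when the action selects the next state and $\gamma=1/2$, since then $\operatorname{sp}(h)=(\sup h-\inf h)/2$.

**Finite state spaces.** Let $P_S$ be uniform on $n\ge2$ states, with $\mathcal H$ unrestricted. A given state is labeled with probability $P\asymp(1+n/M)^{-1}$. If $\|h\|_\infty=b$, then $I(h)\ge P\min\{1,b^2/v^2\}$, with equality for a spike at one state. Maximizing over $b$ gives

$$\Omega(x)\asymp\min\{1,\ v\sqrt z+z\},\qquad z=\Big(1+\frac nM\Big)\frac DK .$$

For $v=1/2$ and $M\ge n$, the tournament has error $O(\sqrt{D/K})$ under all dynamics. By part (d), every loss can require order $n/\log K$ times as many tasks.

**Continuous state spaces.** Let $P_S$ be uniform on $[0,1]^d$. Let $\mathcal H$ consist of all $h$ with $|h|\le1$ and $|h(s)-h(s')|\le\|s-s'\|_\infty^\alpha$, where $0<\alpha\le1$. Put $i(b)=\min\{1,Mb^{d/\alpha}\}\min\{1,b^2/v^2\}$.

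If $\|h\|_\infty=2b$, then $|h|\ge b$ on a set of volume at least $b^{d/\alpha}$, so $I(h)\ge i(b)/2$. The bump $(b-\|s\|_\infty^\alpha)_+$ has $I\le i(b)$. Hence $\Omega(x)\asymp\sup_{0<b\le1}\min\{b,xb/i(b)\}$. Writing $1/i(b)$ as a maximum of four monomials gives

$$\Omega(x)\asymp x+v\sqrt x+(x/M)^{\alpha/d}+(v^2x/M)^{\alpha/(2\alpha+d)} .$$

Using a bump in part (c) shows that MSE can have error $c(v^2x)^{\alpha/(2\alpha+d)}$. With $v=1/2$ and enough labels, reaching a small error $\varepsilon$ takes order $D/\varepsilon^2$ tasks with the tournament, and at least order $D(c/\varepsilon)^{2+d/\alpha}$ with MSE.

## 7 Conclusion

We replaced the asymptotic optimality of SRI with matching finite-sample bounds for rewards and policies in every MDP. When behavior is ambiguous, extra labels can remove the dependence on the size of the state space, but no fixed loss exploits them fully.

Several questions remain. Our guarantees are statistical: the tournament costs $O(|\mathcal F|^2KM)$ operations for a finite family, and we have not studied gradient methods for it. The lower bounds are worst-case over families of a given size, and their individual rewards may be much rougher than the posterior mean. Particular families, or uniformly smooth rewards, may allow faster rates. Finally, part (d) fixes the loss before the dynamics and the family, and we do not know whether its logarithm is necessary.

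# Supplementary Materials

## A Proof of the Optimal Rates

Section A.1 collects tools, and Section A.2 analyzes the tournament. Sections A.3–A.5 prove the three lower bounds, and Section A.6 assembles the Main Theorem. Constants are not optimized.

### A.1 Preliminaries

We use the following standard facts.

- **Bernstein.** For i.i.d. $Z_k\in[-1,1]$, with probability at least $1-e^{-Ky}$ we have $\frac1K\sum_kZ_k\ge\mathbb EZ-\sqrt{2y\,\mathbb EZ^2}-4y/3$.
- **Paley–Zygmund.** If $X\ge0$, then $\Pr(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$.
- **Berry–Esseen.** A sum of i.i.d. terms, each within $b$ of its mean, with total standard deviation $s>0$, is at most its mean with probability at least $1/2-b/s$.
- **Hellinger distance.** The quantity $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le2$ is subadditive over products and does not increase under measurable maps. For two joint laws with a common marginal, it is the average of its conditional values. Total variation is at most $H$.

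**Notation.** Let $\langle z,z'\rangle=\frac1M\sum_mz_mz'_m$, and let $p'$ be the exponent conjugate to $p$. Define $\Psi(z)_m=|z_m|^{p-2}z_m/|z|_p^{p-2}$, with $\Psi(0)=0$. Inside norms and inner products, a function stands for its vector of values on one task. Thus

$$W(f,g)=\langle\Psi(f-g),\,f+g-2Y\rangle,\qquad \Delta(f,g)=-\Delta(g,f).$$

**Lemma A.1 (Standard properties of $\Psi$).** *We have $\langle\Psi(z),z\rangle=|z|_p^2$ and $|\Psi(z)|_1\le|\Psi(z)|_{p'}=|z|_p$. Moreover, $|\Psi(z)-\Psi(z')|_{p'}\le(p-1)|z-z'|_p$.*

*Proof.* The identities are direct, and the first inequality is Jensen's. The map $\Psi$ is the gradient of the convex function $\frac12|z|_p^2$. At $z\ne0$ its derivative is symmetric and positive semidefinite, and Hölder's inequality gives

$$\langle\Psi'(z)w,w\rangle\le(p-1)|z|_p^{2-p}\,\tfrac1M\textstyle\sum_m|z_m|^{p-2}w_m^2\le(p-1)|w|_p^2 .$$

By Cauchy–Schwarz, $\langle\Psi'(z)w,w'\rangle\le(p-1)|w|_p|w'|_p$. Integrate along the segment from $z'$ to $z$, using continuity of $\Psi$ at $0$. ∎

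### A.2 Convergence of the tournament

In this section $p\in[2,\infty)$ is arbitrary. For $h$ on $\mathcal S\times\mathcal X$, let $Q(h)=\mathbb E\min\{1,|h|_p^2/(16v^2)\}$, where the expectation is over one fresh task and its states.

**Lemma A.2 (One match).** *For fixed $f,g$, the variable $Z=\operatorname{clip}_1(W(f,g)/(16v^2))$ satisfies*

$$\mathbb EZ\ge\tfrac18Q(f-g)-18\,Q(g-\bar R),\qquad\mathbb EZ^2\le3\,Q(f-g)+16\,Q(g-\bar R).$$

*Proof.* Condition on $T$ and the states. Put $u=|f-g|_p/(4v)$ and $a=|g-\bar R|_p/(4v)$. It suffices to prove the bounds conditionally, with $\min\{1,u^2\}$ and $\min\{1,a^2\}$ in place of the two values of $Q$. They are immediate if $u=0$. They also hold if $a\ge1/4$, because $|Z|\le1$.

Suppose $u>0$ and $a<1/4$. Then

$$Z=\operatorname{clip}_1(u^2+2u\xi),\qquad \xi=\frac{\langle\Psi(f-g),\,g-Y\rangle}{4v|f-g|_p}.$$

Hölder's inequality gives $|\mathbb E\xi|\le a$. Each label has standard deviation at most $v$, so Minkowski's inequality and Lemma A.1 give $\operatorname{Var}\xi\le1/16$. This needs no independence between labels. Hence $\mathbb E\xi^2\le a^2+1/16\le1/8$.

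If $u\le1$, then $\mathbb EZ^2\le\mathbb E(u^2+2u\xi)^2\le u^2(1+2/\sqrt8)^2\le3u^2$. Since $\operatorname{clip}_1(w)\ge w-w^2/4$ for all real $w$,

$$\mathbb EZ\ge u^2-2ua-\tfrac34u^2\ge\tfrac18u^2-8a^2 .$$

If $u>1$, then $Z\ge\min\{1,1+2\xi\}$ when $\xi\ge-1/2$, and $Z\ge-1$ otherwise. In both cases $Z\ge\frac12-6\xi^2$. Therefore $\mathbb EZ\ge\frac18-6a^2$, while $\mathbb EZ^2\le1$. ∎

**Lemma A.3 (Oracle inequality).** *Fix $g\in\mathcal F$, $\eta\ge0$ and $\delta\in(0,1)$, and let $y=\log(\mathcal N(\eta)/\delta)/K$. With probability at least $1-\delta$,*

$$Q(\hat f-\bar R)\le C\big(Q(g-\bar R)+y+p\eta/v^2\big).$$

*Proof.* Apply Lemma A.2 and Bernstein's inequality to each point of an $\eta$-net, using $\sqrt{2yV}\le V/48+24y$. With probability at least $1-\delta$, every net point $f$ satisfies

$$\Delta(f,g)\ge\tfrac1{16}Q(f-g)-19\,Q(g-\bar R)-26y .$$

By Lemma A.1, moving $f$ by at most $\eta$ changes $W(f,g)$ by at most $2(p-1)\eta+\eta$. It changes $Q(f-g)$ by at most $2\eta/(16v^2)$. On the same event, therefore, every $f\in\mathcal F$ satisfies

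$$\Delta(f,g)\ge\tfrac1{16}Q(f-g)-\beta,\qquad \beta=19\,Q(g-\bar R)+26y+p\eta/v^2. \tag{1}$$

Antisymmetry now gives $\sup_f\Delta(g,f)\le\beta$. By the definition of $\hat f$, we have $\Delta(\hat f,g)\le\beta$, so (1) yields $Q(\hat f-g)\le32\beta$. Finally, $Q(h+h')\le2Q(h)+2Q(h')$. ∎

**Remark A.4 (Unknown ambiguity).** Lepski's (1990) method removes the need to know $v$ when $\mathcal F$ is finite and contains $\bar R$. Take a finite grid $\mathcal V\subset(0,1/2]$ containing $1/2$, and let $y=\log(|\mathcal F||\mathcal V|/\delta)/K$. Say that $f$ *passes* at $v$ if $\max_g\Delta(f,g)\le26y$ for that $v$. Return a model that passes the longest run of grid values from $1/2$ downward.

By (1) and a union bound, with probability at least $1-\delta$ the model $\bar R$ passes at every valid grid value. The returned model then does too. Thus (1) gives $Q(\hat f-\bar R)\le832y$ at the smallest valid value.

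**Corollary A.5 (Asymptotic optimality).** *Suppose also that $\mathcal S\times\mathcal X$ is a compact metric space on which $(S,T)$ has full support, that $\mathcal F$ is equicontinuous, and that $\bar R\in\mathcal F$. For fixed $M,p,v$, as $K\to\infty$ we have $\hat f\to\bar R$ uniformly on $\mathcal S\times\mathcal X$ almost surely. The regret tends to zero uniformly in $t$.*

*Proof.* The closure of $\mathcal F-\bar R$ is compact by Arzelà–Ascoli. On it, $Q$ is continuous and vanishes only at $0$. So for each $\varepsilon>0$, $Q$ is bounded away from zero on $\{\|h\|_\infty\ge\varepsilon\}$. Apply Lemma A.3 with $g=\bar R$, a small fixed $\eta$ and $\delta=K^{-2}$, and use Borel–Cantelli. The regret is at most $2\|\hat f-\bar R\|_\infty$. ∎

With $p=2$ and $v=1/2$, this gives the theorem of Schwarzer et al. after rescaling rewards and models into $[0,1]$.

### A.3 A lower bound for all learners

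**Lemma A.6.** *For every $h\in\mathcal H$, there is a family of at most $2^D$ models such that every learner, on some problem with $\bar R\in\mathcal F$, has $\mathbb E\operatorname{Err}_\rho\ge q\rho(h)/16$, where $q=10^{-3}\min\{1,D/(KI(h))\}$.*

*Proof.* We follow Assouad's method (Tsybakov, 2009, Chapter 2). Write $I=I(h)$.

**Step 1: Splitting $h$.** Suppose $0<I<1/4$. Let $\tau=2\sqrt I<1$, $u=\operatorname{clip}_\tau(h/v)$ and $w=h/v-u$. By Markov's inequality, with probability at least $3/4$ no labeled state has $|h|/v>\tau$. The events that $S_m$ is the only such state, for $m\le M$, are disjoint. Summing over them and using independence gives

$$I\ge\tfrac34M\,\mathbb E\min\{1,w(S_1)^2\}. \tag{2}$$

**Step 2: The noise.** Let $\varphi(z)=4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$, and $0$ elsewhere. This is a symmetric density with $\int((\sqrt\varphi)')^2=4\pi^2$. Two translates at distance $\theta$ therefore have $H^2\le4\pi^2\theta^2$.

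Take a countable, locally finite, continuous partition of unity $(\chi_i)$ on $\mathcal S$ whose supports have diameter less than $r_0$. With independent standard Gaussians $g_i$, set $G(s)=\sum_i\sqrt{\chi_i(s)}\,g_i$. Let $Z(s)$ be the continuous increasing transform of $G(s)\sim N(0,1)$ that has density $\varphi$. Then $Z$ is continuous, and its values at points pairwise at least $r_0$ apart are independent.

**Step 3: The problems.** Let $\mathcal X=\{0,\dots,D\}$, and give each $t\ge1$ probability $q/D$. At $t=0$, all models and rewards equal $1/2$. For $\sigma\in\{\pm1\}^D$ and $t\ge1$, let $f_\sigma(s,t)=\frac12+\sigma_th(s)/4$. In problem $\sigma$,

$$R(s)=f_\sigma(s,T)+v\Big(\zeta\,\frac{u(s)}\tau+Z(s)\Big),$$

where $\zeta\sim\varphi$, $Z$ and $T$ are independent. If $I=0$ or $I\ge1/4$, omit the $\zeta$ term. The noise is centered and at most $v/2$ in absolute value. So the assumptions hold with $\bar R=f_\sigma$, and $R$ is continuous if $h$ is.

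**Step 4: Information.** First consider an ideal experiment in which the values of $Z$ at distinct labeled states are independent. Condition on $T=t\ge1$ and on the states. If $0<I<1/4$, the labels are a fixed function of the independent variables $\zeta+\sigma_t\tau/4$ and $Z(s)+\sigma_tw(s)/4$, where $s$ ranges over the distinct labeled states. Averaging over states and using (2), the laws for the two values of $\sigma_t$ have

$$H^2\le\pi^2\tau^2+\pi^2M\,\mathbb E\min\{1,w(S_1)^2\}\le53I .$$

The bound $H^2\le53I$ is trivial if $I=0$ or $I\ge1/4$. For the whole ideal dataset, flipping one sign thus gives $H^2\le53IKq/D<1/16$, and total variation at most $1/4$.

The real and ideal datasets differ in total variation by at most $KM^2\Pr(0<\operatorname{dist}(S,S')<r_0)$, for independent $S,S'\sim P_S$. Choose $r_0$ to make this at most $1/8$. Real problems differing in one sign are then within total variation $1/2$.

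**Step 5: Error.** At behavior $t\ge1$, the regrets of any policy under the two signs sum to $\operatorname{sp}(h)/4$. The uniform errors of any reward estimate sum to at least $\|h\|_\infty/2$. Averaging over $\sigma$, each $t\ge 1$ therefore contributes at least $\frac qD\cdot\frac12\cdot\frac{\rho(h)}4\cdot(1-\frac12)$ to the expected error. Sum over $t$. ∎

### A.4 A lower bound for squared error

**Lemma A.7.** *Let $K\ge D$ and $\varepsilon=v\sqrt{D/K}$. For every $h\in\mathcal H$ with $\|h\|_{L^2(P_S)}\le\varepsilon$, there is a problem with $\bar R\in\mathcal F$ and $|\mathcal F|\le2^D$ on which MSE SRI has $\mathbb E\operatorname{Err}_\rho\ge c\rho(h)$ for every $M$.*

*Proof.* Replacing $h$ by $-h$ if needed, assume $\int h\,dP_S\le0$. For a constant $\lambda\le1/4$ chosen below, set

$$r=\tfrac12+\lambda h,\qquad r'=\tfrac12-\lambda h+\lambda\varepsilon .$$

Take $D$ equally likely behaviors, and let $\mathcal F$ contain every assignment of $r$ or $r'$ to them. Let $R=r+v\zeta/2$, with an independent uniform sign $\zeta$. The assumptions hold. The difference $e=r'-r$ satisfies $\int e\,dP_S\ge\lambda\varepsilon$ and $\|e\|_{L^2(P_S)}\le3\lambda\varepsilon$.

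Fix a behavior $t$, and let all sums run over tasks with $T_k=t$. Write $A_k$ and $B_k$ for the averages of $e$ and $e^2$ over task $k$'s states. MSE selects $r'$ at $t$ whenever

$$\textstyle\sum B_k<v\sum\zeta_kA_k .$$

The left side has mean at most $9\lambda^2v^2$. For the right side, apply Paley–Zygmund three times.

1. Since $\mathbb E|A_k|\ge\lambda\varepsilon$ and $\mathbb EA_k^2\le9\lambda^2\varepsilon^2$, we have $\Pr(|A_k|\ge\lambda\varepsilon/2)\ge1/36$.
2. The number of such tasks with $T_k=t$ is binomial, with mean at least $K/(36D)\ge1/36$. It is at least half its mean with probability at least $1/148$. In that case $\sum A_k^2\ge\lambda^2v^2/288$.
3. Given behaviors and states, $\sum\zeta_kA_k$ is symmetric, with fourth moment at most $3(\sum A_k^2)^2$. It is at least $(\frac12\sum A_k^2)^{1/2}$ with probability at least $1/24$.

So the right side is at least $\lambda v^2/24$ with probability at least $\beta=1/3552$. By Markov's inequality, the left side reaches this level with probability at most $216\lambda$. With $\lambda=\beta/432$, MSE selects $r'$ with probability at least $\beta/2$.

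An optimal policy for $r'$ minimizes $J_h$, so it has regret $\lambda\operatorname{sp}(h)$. Also, $\|e\|_\infty\ge\lambda\max\{\varepsilon,2\|h\|_\infty-\varepsilon\}\ge\lambda\|h\|_\infty$. ∎

### A.5 A lower bound for every loss

**Lemma A.8.** *Part (d) of the Main Theorem holds.*

*Proof.* Reserve two *anchor* states, with values $0$ and $1$ in all models and rewards. On the other $n$ states, all models and rewards will be vectors in $[\frac12-v,\frac12+v]^n$. This ensures Assumption 2.

Write $\ell(a,y,\omega)$ for the loss of predicting $a$ when the reward is $y$ and the labeled states are $\omega\sim P_S^M$. Subtracting $\ell(y,y,\omega)$ changes no minimizer, so assume $\ell(y,y,\omega)=0$. Set

$$B=\min\Big\{\Big\lfloor\frac K{1600}\Big\rfloor,\Big\lfloor\frac D{52\log_2K}\Big\rfloor\Big\},\qquad\kappa=\frac KB,\qquad r=\Big\lceil\sqrt{\kappa/n}\Big\rceil,\qquad\theta=\frac{1600}\kappa\le1 .$$

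**Step 1: A martingale.** Start at $U_0=(\frac12,\dots,\frac12)$. Let each coordinate in turn perform a simple random walk with step $v/(3r)$ until it reaches $\frac12\pm\frac v3$. The total number $L$ of steps has mean $nr^2\ge\kappa$. Define a finitely supported probability law by

$$\nu(a,b,y)=\frac1{nr^2}\,\mathbb E\sum_{j=1}^L\mathbf 1\{U_j=a,\ U_{j-1}=b,\ U_L=y\}.$$

Optional stopping gives $\mathbb E_\nu[y\mid a,b]=a$. The vectors $a$ and $b$ differ by $v/(3r)$ in exactly one coordinate.

**Step 2: A cheap error.** Draw $\omega$ independently of $(a,b,y)\sim\nu$, and put $V=\max\{|\ell(a,y,\omega)|,|\ell(b,y,\omega)|\}$. Choose $\tau\ge0$ with $\Pr(V>\tau)\le\theta\le\Pr(V\ge\tau)$. Let

$$\Gamma=\operatorname{clip}_\tau\ell(b,y,\omega)-\operatorname{clip}_\tau\ell(a,y,\omega).$$

The sum along the walk telescopes, so $\mathbb E_\nu\Gamma=\mathbb E[\operatorname{clip}_\tau\ell(U_0,U_L,\omega)]/(nr^2)\le\tau/\kappa$.

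Call a pair $(a,b)$ *good* if $\Pr(V>\tau\mid a,b)\le2\theta$. Good pairs have total mass at least $1/2$. Let $(a^*,b^*)$ minimize $\mathbb E[\Gamma\mid a,b]$ among them. Form $\nu'$ by moving the mass of all good pairs to $(a^*,b^*)$, keeping the law of $y$ given each pair. Then

$$\mathbb E_{\nu'}[y\mid a,b]=a,\qquad\mathbb E_{\nu'}\Gamma\le\tau/\kappa,\qquad\Pr\nolimits_{\nu'}(V>\tau)\le3\theta,\qquad\nu'(a^*,b^*)\ge\tfrac12. \tag{3}$$

**Step 3: The problem.** Each task independently receives a uniform *block* in $\{1,\dots,B\}$. It is a *signal* with probability $w=10^{-5}$, and a *decoy* otherwise. Its behavior records its block, its kind and the following data.

- For a signal, draw $(a,b,y)\sim\nu'$. The behavior records $(a,b)$, and $R=y$.
- For a decoy, draw $(a,b,y)\sim\nu$, and choose $(a',b')$ uniformly from the list $(a,y),(y,a),(b,y),(y,b)$. The behavior records $(a',b')$ and an independent uniform *tag* in $\{1,\dots,K^3\}$. The reward is $y$ or $2a'-y$, with equal probability.

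All rewards lie in the required cube. In both cases, the posterior mean is the first entry of the recorded pair.

Within a block, the *true model* always predicts the first entry. For each set of 17 tags there is also an *impostor*. It predicts the second entry on all signals and on decoys carrying those tags, and the first entry elsewhere. Let $\mathcal F$ allow one such choice for each block. Then $\bar R\in\mathcal F$ and $|\mathcal F|\le(1+K^{51})^B\le2^D$. Minimization and uniform tie-breaking both separate over blocks.

**Step 4: An impostor is selected.** Fix a block. The sum of $\Gamma$ over its signals is a sum of $K$ i.i.d. terms in $[-2\tau,2\tau]$, where other tasks contribute zero. By (3), its mean is at most $\tau$.

This sum is at most $17\tau$ with probability at least $1/4$. That is trivial if $\tau=0$. Otherwise, it follows from Berry–Esseen when the standard deviation is at least $16\tau$, and from the one-sided Chebyshev inequality when it is smaller.

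We exclude three further events.

1. Some signal in the block has $V>\tau$. By (3), this has probability at most $3w\kappa\theta=0.048$.
2. Fewer than 17 decoys in the block are *lucky*, meaning that $\ell(a',R,\omega)-\ell(b',R,\omega)\ge\tau$. If $V\ge\tau$ and $R=y$, at least one of the four listed pairs is lucky. So each task is a lucky decoy of this block with probability at least $(1-w)\theta/(8B)\ge100/K$. By Chebyshev's inequality, this event has probability at most $100/83^2<0.015$.
3. Two decoys share a tag. This has probability at most $1/(2K)<0.001$.

With probability at least $1/4-0.064>1/6$, the bound on the sum holds and none of these events occurs. Consider then the impostor using the tags of 17 lucky decoys. Relative to the true model, it pays at most $17\tau$ on signals and saves at least $17\tau$ on decoys. The true model is therefore not the unique minimizer. Overall, an impostor is selected in this block with probability at least $1/12$.

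**Step 5: Error.** Signals recording $(a^*,b^*)$ have total probability at least $w/2$. On them, an impostor has uniform error $v/(3r)$.

Let $i$ be the coordinate where $a^*$ and $b^*$ differ. Take $\gamma=1/2$ and two actions. From any state, the first leads to state $i$. The second leads to the anchor with reward $1$ with probability $(a_i^*+b_i^*)/2$, and otherwise to the other anchor. The rewards $a^*$ and $b^*$ rank these actions oppositely, so every optimal policy for $b^*$ has regret $v/(12r)$ under $a^*$. Finally,

$$\frac1r\ge\frac12\min\Big\{1,\sqrt{\frac{nB}K}\Big\}\ge c\min\Big\{1,\sqrt{\frac{nD}{K\log K}}\Big\}.\qquad∎$$

### A.6 Proof of the Main Theorem

**Reward convergence.** For $p\ge\log_2M$, we have $\frac12\max_m|z_m|\le|z|_p\le\max_m|z_m|$. Consequently,

$$Q(h)\le\mathbb E_TI(h(\cdot,T))\le64\,Q(h). \tag{4}$$

Let $h_t=\hat f(\cdot,t)-\bar R(\cdot,t)$. It lies in $\mathcal H$ by convexity and symmetry. By Lemma A.3 and (4), with probability at least $1-\delta$ we have $\mathbb E_TI(h_T)\le Cx$, where $x$ is the argument of $\Omega_\rho$ in part (a).

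**Policy convergence.** Since $\hat\pi_t$ is optimal for $\hat f(\cdot,t)$, every $\pi$ satisfies

$$J_{\bar R(\cdot,t)}(\pi)-J_{\bar R(\cdot,t)}(\hat\pi_t)\le J_{h_t}(\hat\pi_t)-J_{h_t}(\pi)\le\operatorname{sp}(h_t).$$

For both choices of $\rho$ and any $x>0$, the definition of $\Omega_\rho$ now gives

$$\operatorname{Err}_\rho\le\mathbb E_T\,\rho(h_T)\le\Omega_\rho(x)\Big(1+\frac{\mathbb E_TI(h_T)}x\Big). \tag{5}$$

This proves the first statement of (a). If $\bar R\in\mathcal F$ and $|\mathcal F|\le2^D$, take $g=\bar R$ and $\eta=0$ in Lemma A.3 and integrate the tail. This gives $\mathbb E\,\mathbb E_TI(h_T)\le CD/K$, and (5) with $x=D/K$ proves the second statement.

**Conclusion.** For (b) and (c), apply Lemmas A.6 and A.7 to a function $h$ attaining at least half of the relevant supremum. Part (d) is Lemma A.8. ∎
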